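# Two sharp delay thresholds for the fate of a moderately growing commons with finitely many users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cooperators return part of their harvest to a common resource with a delay $\tau$, cooperation and the resource can oscillate, and it has been suggested that noise then leads easily to extinction. We determine which strategy dies out, and when, in an imitation process with $N$ users and a continuous resource that is viable under full cooperation but not under full defection. For any positive fine on defectors and any past, cooperators who start at a fixed positive frequency take over with high probability, provided that $\tau$ lies between a large constant and a fixed multiple of $\ln N$. When defectors invade a cooperative commons and the fine is too weak to repel them, we obtain two sharp thresholds with explicit constants $\Lambda$ and $h$. For large $\tau$ below $\sqrt{\ln N/\Lambda}$, the takeover needs a time $\exp(Ne^{-(\Lambda+o(1))\tau^2})$. Between $\sqrt{\ln N/\Lambda}$ and $\ln N/h$, it needs only a time $O(\ln N)$. Above $\ln N/h$, defectors win and the resource is lost. Over a wide range of delays, the oscillation therefore eliminates the defectors and preserves the resource.

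*Keywords*: cooperation, common-pool resource, feedback-evolving game, time delay, fixation

## 1. Introduction

The users of a common resource change its state, and its state changes their incentives [1]. Feedback-evolving games describe this loop by coupling strategy dynamics to an equation for the resource [2–4].

Yan, Chen, Qiu and Szolnoki [5] took into account that contributions to a resource need time to bear fruit. In their model, a delayed contribution of fixed size leaves the stability of all equilibria unchanged, whereas a delayed contribution proportional to the harvest can cause a Hopf bifurcation. They closed with a warning that large oscillations could end in extinction once noise is present. Their deterministic equations cannot say what becomes extinct. This matters most for a moderately growing resource, which is saved if the defectors disappear and lost if the cooperators do.

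Fixation is well understood for two-strategy games in a constant environment, where stable coexistence lasts for a time exponential in the population size [6, 7]. Zero–one laws for the survivor have been found in cyclic competition [8]. WKB approximations have been used to compare extinction routes in predator–prey systems [9], including systems with a limit cycle [10]. Noise has also been studied in games with delays [11] and in games with environmental feedback [12]. To our knowledge, neither the winner nor the fixation time has been determined for a game with delayed environmental feedback.

Here we determine both for the model of [5] with moderate resource growth and long delay. The answer rests on an asymmetry of the oscillation. A crash reduces the frequency of cooperators to about $e^{-h\tau}$, but the slow recovery that follows reduces the frequency of defectors to about $e^{-\Lambda\tau^2}$. Comparing these numbers with $1/N$ gives two thresholds, which we prove to be sharp when defectors invade a cooperative commons. For delays between a large constant and a multiple of $\ln N$, we also prove that cooperators who are not initially too rare win after an arbitrary past. This holds for every continuous nondecreasing contribution rule that asks nothing of them when the pool is empty and never exceeds the maximal harvest.

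## 2. Model and Methods

We keep the ingredients of [5]. The resource $y$ grows logistically with rate $r$ and capacity $R_{\rm m}$, and we put $u=y/R_{\rm m}$. Each of $N$ users harvests $b_{\rm m}u$. A cooperator gives back $g(u)$, which reaches the pool after a time $\tau$. A defector pays the expected fine $\kappa=p\beta$. With $e_D=Nb_{\rm m}/R_{\rm m}$ and $\mu=e_D-r$, the resource obeys

$$\dot u=-\mu u-ru^2+\frac{e_D}{b_{\rm m}}\,x(t-\tau)\,g(u(t-\tau)),\tag{1}$$

where $x$ is the fraction of cooperators. Their payoff advantage is $\Delta(t)=\kappa-g(u(t))$.

We replace the replicator equation by an imitation process that underlies it [13]. The number $X=Nx$ of cooperators jumps according to

$$X\to X\pm1\quad\text{at rate}\quad \rho(X)\,\varphi(\pm\Delta),\qquad \rho(X)=\frac{X(N-X)}{N}.\tag{2}$$

Here $\varphi$ is any positive continuous function with $\varphi(s)-\varphi(-s)=s$, for example $\varphi(s)=1+\max(s,0)$. The drift of $x$ is then $x(1-x)\Delta$, exactly as in [5].

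A *history* consists of measurable functions $x,u:[-\tau,0]\to[0,1]$ with $Nx(0)$ an integer. If $0\le g\le b_{\rm m}$, then $u$ stays in $[0,1]$. Let $T$ be the time at which $X$ is absorbed at $N$ (*cooperators win*) or at $0$ (*defectors win*). We let $N\to\infty$ with $R_{\rm m}/N$ and all other parameters except $\tau$ fixed. "With high probability" means with probability tending to one, and $T=O(\ln N)$ means that $T/\ln N$ is bounded in probability.

Except in Theorem 1, we use the proportional rule $g(u)=ku$, where $k=\alpha b_{\rm m}$ and $0<\alpha\le1$. Equation (1) then reads

$$\dot u=-\mu u-ru^2+A\,x(t-\tau)u(t-\tau),\qquad A=\alpha e_D.\tag{3}$$

Writing $e_C=(1-\alpha)e_D$ and $u_C=1-e_C/r$, we assume

$$e_C<r<e_D,\qquad \kappa>0,\qquad h:=ku_C-\kappa>0.\tag{4}$$

This is the moderately growing resource with weak enforcement for which [5] found oscillations. The number $h$ is the amount by which the fine falls short of stabilizing full cooperation. The first condition says that $0<\mu<A$, so $\lambda:=\ln(A/\mu)$ is positive. If defectors win, then $u\to0$. If cooperators win and $u(0)>0$, then $u\to u_C$ (see appendix B).

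Several of our methods have precedents. Logarithmic asymptotics for long-delay oscillations appear in [14], and the view of a delay interval as a spatial domain appears in [15]. We describe the recovery by the variational approach to fronts [16], using relaxed limits [17]. The proof of Theorem 1 is close in spirit to an observation in [9], namely that the likeliest route to the extinction of one population may pass near the extinction of the other.

## 3. Results

### 3.1. Arbitrary histories and contribution rules

**Theorem 1.** *Let $r<e_D$. Let $g$ be continuous and nondecreasing, with $g(0)=0$ and $0<\kappa<g(1)\le b_{\rm m}$. For every $\varepsilon>0$ there is $\tau_0$ such that the following hold for all $\tau\ge\tau_0$.*

*(1) For every $N$ and every history with $x(0)\ge e^{-\kappa\tau}$,*

$$\mathbb P(\text{defectors win})\le4\exp\!\big(-Ne^{-(g(1)+\varepsilon)\tau}\big).$$

*(2) For the proportional rule and $N\ge N_0(\tau)$, every history satisfies $\mathbb E\,T\le\exp(N\tau^{-1/3})$.*

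Under the proportional rule, cooperators therefore win with high probability whenever $\tau_0\le\tau\le\ln N/(\alpha b_{\rm m}+2\varepsilon)$. The fine can be arbitrarily weak, although $\tau_0$ depends on it. By part (2), the exponential rate of the waiting time tends to zero as the delay grows, uniformly over histories.

The omitted case $\kappa>g(1)$ is a gambler's ruin problem in which cooperators are always favoured. For $\kappa=g(1)$, the proof of part (1) applies unchanged. The condition $g(0)=0$ is necessary if every positive fine is to suffice, because defectors are always favoured when $\kappa<g(0)$. Thus the fixed and proportional rules of [5] also differ in which strategy survives.

### 3.2. Invasion of a cooperative commons

Suppose that $x=1$ and $u=u_C$ before time $0$, and that a fraction of the users then defect:

$$u(0)=u_C,\qquad X(0)=\lfloor x_0N\rfloor,\qquad 0<x_0<1.\tag{5}$$

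Earlier contributions keep the pool at $u_C$ until time $\tau$, and cooperators meanwhile decline at rate $h$. The resource then crashes to a level exponentially small in $\tau$. It can regrow by a factor of at most $A/\mu$ per delay interval, so recovery takes a time of order $\tau^2$. During the recovery, contributing costs almost nothing, while defectors still pay the fine.

To state the constant that governs their decline, put

$$\gamma=\min(h,\mu),\qquad j=\lfloor\gamma/\kappa\rfloor,\qquad \theta=\gamma/\kappa-j,\qquad D=\gamma\Big(\frac h\kappa-j\Big)+\frac{\kappa j(j+1)}2 .$$

The depth of the crash along a delay interval will be described by the 1-periodic function

$$\ell(\xi)=D+\kappa\min\{\theta\xi,\ (1-\theta)(1-\xi)\},\qquad0\le\xi\le1 .$$

For $m,d>0$ define

$$\Gamma(m,d)=m\ln\frac{eAd}{m}-\mu d,\qquad \Psi(m,\xi)=\max_{d>0}\,[\Gamma(m,d)-\ell(\xi-d)].$$

Let $f(m)$ be the measure of $\{\xi\in[0,1]:\Psi(m,\xi)>0\}$. It is the fraction of a delay interval on which the resource has recovered at time $m\tau^2$. Finally, set

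$$\Lambda=\int_0^\infty\big(\kappa-ku_Cf(m)\big)^+\,dm .\tag{6}$$

**Theorem 2.** *Assume (4) and the invasion history (5), and let $0<\varepsilon<\min(\Lambda,h)$. There is $\tau_0$ such that, for every sequence $\tau=\tau(N)\ge\tau_0$, the following hold with high probability.*

*(1) If $(\Lambda+\varepsilon)\tau^2\le\ln N$, cooperators win and*

$$\exp\!\big(Ne^{-(\Lambda+\varepsilon)\tau^2}\big)\le T\le\exp\!\big(Ne^{-(\Lambda-\varepsilon)\tau^2}\big).$$

*(2) If $(h+\varepsilon)\tau\le\ln N\le(\Lambda-\varepsilon)\tau^2$, cooperators win and $T=O(\ln N)$.*

*(3) If $\ln N\le(h-\varepsilon)\tau$, defectors win and $T=O(\ln N)$.*

For example, take $\tau=s\sqrt{\ln N/\Lambda}$. Then $T=\exp(N^{1-s^2+o(1)})$ if $0<s<1$, whereas $T=O(\ln N)$ if $s>1$. The winner changes only at the much larger delay $\ln N/h$.

Appendix B also gives $\Lambda>0$ and

$$\Big|\Lambda-\frac{\gamma(2h+\kappa-\gamma)}{2\lambda}\Big|\le\frac{\kappa^2\theta(1-\theta)}{2\lambda}.\tag{7}$$

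This is a closed formula when $\gamma/\kappa$ is an integer. It also shows that $\Lambda$ has a positive limit as the fine tends to zero. A weaker fine removes defectors more slowly, but it permits a deeper crash and so acts for longer.

### 3.3. Other initial stocks

We next take a constant history $(x^0,u^0)$ with $x^0u^0>0$, and again $X(0)=\lfloor x_0N\rfloor$ with $0<x_0<1$. Let $\Phi(v)$ be the nonnegative root $u$ of $\mu u+ru^2=Av$, and put

$$w_0=\Phi(x^0u^0),\qquad w_{i+1}=\Phi(w_i),\qquad Z(s)=\int_0^s(\kappa-kw_{\lfloor s'\rfloor})\,ds' .$$

If $kw_0>\kappa$, let $s_0=0$. If $kw_0<\kappa$, then $w_i$ increases to $u_C$, so $Z$ is concave and has a unique positive zero $s_0$. In both cases, define

$$H_+=\max_{[0,s_0]}Z,\qquad H_-=-Z(s_0+1)>0 .$$

**Theorem 3.** *Assume (4) and $kw_0\ne\kappa$. Suppose that $\tau^2/\ln N\to\infty$ and $\tau/\ln N\to\omega\in[0,\infty]$, with the convention $\infty\cdot0=0$.*

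*(1) If $\omega H_+<1<\omega H_-$, defectors win with high probability.*

*(2) If $\omega H_+>1$ or $\omega\max(H_+,H_-)<1$, cooperators win with high probability.*

*In both cases $T=O(\ln N)$.*

When $0<H_+<H_-$, increasing the delay changes the winner twice. As $w_0\to0$, we have $H_+\to\infty$ while $H_-\le h$. The window in which defectors win is therefore empty for a commons that starts sufficiently depleted.

## 4. Discussion

The warning in [5] is correct in that a long delay greatly hastens extinction. However, when defectors invade a moderately growing commons, they are the ones who die out, for all long delays up to about $\ln N/h$. Beyond this threshold the first crash eliminates the cooperators. The asymmetry arises because a depleted pool decays at a rate independent of $\tau$, but is rebuilt by delayed contributions at a rate of order $1/\tau$.

The results have several limits. They are asymptotic, and they say nothing about delays below $\tau_0$. The sharp law for $T$ is proved for the invasion history, while for arbitrary histories we have only Theorem 1(2). There is no mutation, which would allow defectors to return. The resource is continuous, and for $\tau$ of order $\ln N$ a discrete resource could itself vanish in the crash. It remains open whether the fast takeover of Theorem 2(2) occurs from every history when $\sqrt{\ln N}\ll\tau\ll\ln N$.

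## Appendix A. Finite population with a general contribution rule

We write $c$ and $C$ for positive constants that do not depend on $N$, $\tau$ or the history. Probabilities of events after a stopping time are conditional on the past. A *delay interval* is any time interval of length $\tau$.

Let $z=\ln[X/(N-X)]\in[-\infty,\infty]$. Before absorption, $|z|<\ln N$ and the jumps of $z$ are at most $\ln4$. Note that $u$ on $[t,t+\tau]$ is determined by the path up to time $t$.

### A1. Estimates for the noise

Call a path *$L$-faithful with tolerance $\epsilon$* on an interval if

$$\Big|z(t)-z(s)-\int_s^t\Delta\Big|\le\epsilon$$

for all $s<t$ in that interval such that $|z|\le L$ on $[s,t)$. The tolerance is $1$ unless stated otherwise.

**Lemma 1.** *Let $S$ be a stopping time, $L>0$, $M\ge1$ and $0<\epsilon\le1$. The path fails to be $L$-faithful with tolerance $\epsilon$ on $[S,S+M]$ with probability at most $2\exp(-c\epsilon^2Ne^{-L}/M)$.*

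**Proof.** Put $n=Ne^{-L}$. We may assume that $\epsilon^2n/M$ exceeds a large constant, since otherwise the bound is trivial for small $c$. If $|z|\le L$, then $\rho\ge n/4$, and $z$ jumps by $\pm1/\rho+O(\rho^{-2})$ at rates $\rho\varphi(\pm\Delta)$. Define

$$Y(t)=\int_S^t\mathbf 1_{\{|z(s-)|\le L\}}\,(dz-\Delta\,ds).$$

Taylor expansion and $\varphi(\Delta)-\varphi(-\Delta)=\Delta$ show that $\exp[\pm\vartheta Y(t)-C\vartheta^2(t-S)/n]$ is a supermartingale for $1\le\vartheta\le n$. Take $\vartheta=\epsilon n/(4CM)$. By the maximal inequality, $|Y|\le\epsilon/2$ on $[S,S+M]$ outside an event of the stated probability. This implies faithfulness. ∎

**Lemma 2.** *Let $0<X<N$ and $0<\epsilon\le1$. With probability at least $c\epsilon$, the next jump has a prescribed direction and occurs within time $\epsilon/\rho(X)$. In particular, from $z\ge L$, cooperators win by a run of upward jumps lasting $O(\ln N)$ with probability at least $\exp(-CNe^{-L})$.*

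**Proof.** Both rates lie between $c\rho$ and $C\rho$. Moreover, $\sum_X1/\rho(X)=O(\ln N)$, and $z\ge L$ implies $N-X\le Ne^{-L}$. ∎

Lemma 2 also shows that $T<\infty$ almost surely.

**Lemma 3.** *Let $S$ be a stopping time, and let $N$ and $\tau$ be large. With probability at least $1-1/\tau$,*

$$z(t)\ge z(S)+\int_S^t\Delta-2\ln\tau$$

*for all $t\in(S,S+\tau^3]$ such that $z\ge\sqrt\tau$ on $[S,t)$. The same holds with $(z,\Delta)$ replaced by $(-z,-\Delta)$.*

**Proof.** The process $(1-x(t))\exp\int_S^tx\Delta$ is a nonnegative martingale. With probability at least $1-1/\tau$, it never exceeds $\tau$ times its initial value. Take logarithms, and use $z=\ln x-\ln(1-x)$ together with $\int_S^t(1-x)|\Delta|\le C\tau^3e^{-\sqrt\tau}$. ∎

### A2. Proof of Theorem 1(1)

Put $\eta=\varepsilon/4$ and

$$G=(\kappa+\eta)\tau,\qquad L=(g(1)+2\eta)\tau,\qquad L'=L+\eta\tau,\qquad n=Ne^{-L'}.$$

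If $n<e^{\eta\tau}$, the asserted bound exceeds one, so we assume $n\ge e^{\eta\tau}$. Call the largest state with $z\le-G$ the *gate*. Since $z(0)>-G$, every path on which defectors win passes through the gate.

Let $M=2+4L'/(\kappa\tau)$, which is a constant, and let $L''$ be either $L$ or $L'$. Consider a path that is at the gate at time $0$, has an arbitrary past, and is $L''$-faithful on $[0,M\tau]$. We claim that, for large $\tau$, it leaves $[-L'',L'']$ at the upper end before time $M\tau$. We also claim that it does not revisit the gate between reaching $z\ge0$ and this exit.

Let $t_1=\tau+\sqrt\tau$. Since $\kappa-g(1)\le\Delta\le\kappa$, faithfulness gives

$$-L+1<z\le-\eta\tau/2\quad\text{on }[0,t_1].$$

Equation (1) then yields $u\le e^{-\mu\sqrt\tau}+Ce^{-\eta\tau/2}$ on $[t_1,t_1+\tau]$. If $u\le v$ on one delay interval, then $u\le\max\{v,Cg(v)\}$ on the next. As $g(v)\to0$ for $v\to0$, it follows that $u\to0$ uniformly on $[t_1,M\tau]$ when $\tau\to\infty$. Hence $\Delta\ge\kappa/2$ there, and $z(t)-z(s)\ge\kappa(t-s)/2-1$ for $t_1\le s<t$ up to the exit. This proves both claims.

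Start a *trial* at the first visit to the gate. Start a new one whenever the process returns to the gate after reaching $z\ge0$. By Lemma 1 with level $L$, defectors win in a given trial with probability at most

$$q_-=2\exp(-cne^{\eta\tau}/\tau).$$

By Lemma 1 with level $L'$, followed by Lemma 2, cooperators win in that trial within time $O(\tau+\ln N)$ with probability at least

$$q_+=\tfrac12e^{-Cn}.$$

The expected number of trials is at most $1/q_+$. Thus defectors win with probability at most $q_-/q_+\le4e^{-n}$ for large $\tau$. ∎

### A3. Proof of Theorem 1(2)

Now put $L=\frac25\ln\tau$ and $\epsilon=\tau^{-1/2}$, and take $N$ large. Given a history with $|z(0)|\le L$, consider two scenarios.

- In scenario I, the path is $L$-faithful with tolerance $\epsilon$ on $[0,2\tau]$.
- In scenario II, it first makes upward jumps, each within time $\epsilon/\rho(X)$, until $z$ has risen by $4\epsilon$. It is then $L$-faithful with tolerance $\epsilon$ until time $2\tau$.

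The initial run has $O(\epsilon N)$ jumps and lasts $O(\epsilon^2)$. By Lemmas 1 and 2, each scenario has probability at least $\exp(-N\tau^{-2/5})$.

Suppose that one path of each kind stays in $[-L,L]$ until time $2\tau$. They have the same $u$ on $[0,\tau]$. On $[1,\tau]$ we therefore have $z_{\rm II}-z_{\rm I}\ge\epsilon$, and so $x_{\rm II}-x_{\rm I}\ge\epsilon e^{-L}/4$. Faithfulness also gives $k\int_0^\tau u\ge\kappa\tau-2L-1$.

On $[\tau,2\tau]$, the difference $v=u_{\rm II}-u_{\rm I}$ solves

$$\dot v=-[\mu+r(u_{\rm I}+u_{\rm II})]v+A\,[(x_{\rm II}-x_{\rm I})u](t-\tau),\qquad v(\tau)=0.$$

The damping coefficient lies in $[\mu,\mu+2r]$, so

$$\int_\tau^{2\tau}v\ge c\epsilon e^{-L}\tau-C=c\tau^{1/10}-C.$$

But faithfulness gives $k\int_\tau^{2\tau}v\le4L+2$, a contradiction for large $\tau$. In at least one scenario, therefore, every path leaves $[-L,L]$ by time $2\tau$.

From any unabsorbed state with $|z|>L$, a run of at most $Ne^{-L}$ jumps leads either to $X=N$ or to the gate of section A2. From the gate, cooperators win with probability at least $q_+$. Thus, whatever the past, absorption occurs within time $O(\tau+\ln N)$ with probability at least $\exp(-CN\tau^{-2/5})$. The bound on $\mathbb E\,T$ follows. ∎

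## Appendix B. Finite population with proportional contribution

Assume (4). The function $\Phi$ is increasing, with $\Phi(v)>v$ on $(0,u_C)$ and $\Phi(v)<v$ for $v>u_C$. Scalar comparison in (3) gives the following facts. If $t\ge M$ and $v_1\le xu\le v_2$ on $[t-\tau-M,t-\tau]$, then

$$\Phi(v_1)-e^{-\mu M}\le u(t)\le\Phi(v_2)+e^{-\mu M}.\tag{B.1}$$

If $u\le v$ on one delay interval, then $u\le e^\lambda v$ on the next. If $u\le u_C$ on one delay interval, then $u\le u_C$ forever after.

If cooperators win and $u(0)>0$, a positive lower bound below $u_C$ on a delay interval after $T$ also persists. Applying (B.1) to $\liminf u$ and $\limsup u$ then shows that $u\to u_C$.

### B1. The crash

Put $W=h/\kappa$ and $J=W+2$. In sections B1–B3, let $Z(s)=-hs$ on $[0,1]$ and $Z(s)=\kappa(s-1)-h$ for $s\ge1$. We write $Z^-=\max(-Z,0)$.

**Lemma 4.** *Consider a sequence of paths with $\tau\to\infty$, $z(0)=o(\tau)$ and $u\to u_C$ uniformly on $[0,\tau]$. Suppose that they are $L$-faithful on $[0,M]$, where $L/\tau\to\infty$ and $M/\tau\to\infty$. Then, locally uniformly,*

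$$\frac{z(\tau s)}\tau\to Z(s)\quad(s\ge0),\qquad-\frac{\ln u(\tau s)}\tau\to\ell(s-W)\quad(s\ge J).$$

**Proof.** Define a continuous function $\chi$ by $\chi=0$ on $[0,1]$ and

$$\chi(s)=\min_{0\le s'\le s-1}\big[\chi(s')+Z^-(s')+\mu(s-1-s')\big],\qquad s\ge1 .$$

We first compute $\chi$. It is the least cost of a route from $[0,1]$ to $s$ that begins with a unit step and continues by unit steps and glides. A step from $s'$ costs $Z^-(s')$, and a glide costs $\mu$ per unit length.

Since $Z^-$ is nonincreasing on $[1,\infty)$, all gliding may be done immediately after the first step. Suppose that it ends at $1+\sigma$. The cost so far is at least $\gamma\sigma$, and this value is attainable if $\gamma=\mu$ or $\sigma\le1$. The remaining steps cost $(h-\kappa(\sigma+i))^+$ for $i=0,1,\dots$. In particular, $\chi(s)>0$ for $s>1$.

For $s\ge J$, we must therefore minimize

$$Q(\sigma)=\gamma\sigma+\kappa\sum_{i\ge0}(W-\sigma-i)^+$$

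over $\sigma\ge0$ with $\sigma\equiv s\pmod1$. The function $Q$ is convex and equals $D$ at $\sigma_0=W-j$. Its slopes on the two adjacent unit intervals are $-\kappa(1-\theta)$ and $\kappa\theta$. The minimum over a residue class is thus attained in

$$[\sigma_0-\theta,\ \sigma_0+1-\theta]=\Big[\frac{h-\gamma}\kappa,\ \frac{h-\gamma}\kappa+1\Big].$$

This interval lies in $[0,s-1]$, and it equals $[0,1]$ if $\gamma=h$. The corresponding route is therefore available, and $\chi(s)=\ell(s-W)$.

We now show, by induction on $n$, that $z(\tau s)/\tau\to Z(s)$ and $-\tau^{-1}\ln u(\tau s)\to\chi(s)$ uniformly on $[0,n]$. The case $n=1$ follows from the hypotheses. If the statement holds for $n$, then $x(\tau s)=e^{-\tau Z^-(s)+o(\tau)}$ on $[0,n]$. For $t\ge\tau$ we have

$$u(t)=u(\tau)e^{-\int_\tau^t(\mu+ru)}+A\int_0^{t-\tau}x(t')u(t')\,e^{-\int_{t'+\tau}^t(\mu+ru)}\,dt'.$$

Dropping $ru$ gives $u(\tau s)\le e^{-\tau\chi(s)+o(\tau)}$ on $[1,n+1]$. Since $\chi>0$ on $(1,\infty)$, this implies $\int_\tau^{(n+1)\tau}u=o(\tau)$. The dropped terms thus contribute only a factor $e^{o(\tau)}$, and Laplace's principle gives the matching lower bound. Faithfulness then gives the limit of $z/\tau$ on $[0,n+1]$. ∎

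### B2. The recovery

Put

$$m_0=\frac D\lambda,\qquad m_1=\frac{D+\kappa\theta(1-\theta)}\lambda,\qquad \zeta(m)=\int_0^m(\kappa-ku_Cf).$$

The function $\Gamma$ is concave and homogeneous of degree one, hence superadditive. Also, $\max_d\Gamma(m,d)=\Gamma(m,m/\mu)=m\lambda$. It follows that

$$\lambda(m-m_1)\le\Psi(m,\xi)\le\lambda(m-m_0),\qquad \Psi(m+m',\xi+m'/\mu)\ge\Psi(m,\xi)+m'\lambda .$$

The second inequality shows that $f$ is nondecreasing. By Fubini's theorem, it also shows that $\{\Psi=0\}$ has planar measure zero. The first shows that $f=0$ for $m<m_0$ and $f=1$ for $m>m_1$.

Hence $\zeta$ is concave, its maximum is $\Lambda$, and this maximum is attained at some $m_*\in[m_0,m_1]$. Moreover, $0<\kappa m_0\le\Lambda\le\kappa m_1$. Substituting $\kappa j=\gamma-\kappa\theta$ gives (7).

**Lemma 5.** *In the setting of Lemma 4, let $S'$ be the first time after $J\tau$ at which $z\le\sqrt\tau$. Continue the path with $x=1$ after $S'$, which does not change $u$ before $S'+\tau$. Then $u\le u_C$ after time $J\tau$ for large $\tau$, and:*

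*(1) $u\to0$ uniformly on $[J\tau,m\tau^2]$ for each $m<m_0$;*

*(2) $u(t)\to u_C$ locally uniformly in $t/\tau^2\in(m_1,\infty)$;*

*(3) $\tau^{-2}\int_0^{m\tau^2}\Delta\to\zeta(m)$ locally uniformly in $m\ge0$.*

**Proof.** By Lemma 4, $S'/\tau\to\infty$ and $u\le e^{-D\tau+o(\tau)}$ on $[J\tau,(J+1)\tau]$. The bound $u\le u_C$ and part (1) follow from the comparison facts above. Note also that $x\to1$ uniformly after time $J\tau$.

Say that a sequence of times $t$ has *coordinates* $(m,\xi)$ if $t/\tau^2\to m>0$ and $t/\tau-W\to\xi\pmod1$. We show that

$$u(t)\to0\ \text{ if }\Psi(m,\xi)<0,\qquad u(t)\to u_C\ \text{ if }\Psi(m,\xi)>0.\tag{B.2}$$

Part (2) then follows by compactness. Part (3) follows by dominated convergence applied to $u(\tau(\lfloor m\tau\rfloor+W+\xi))$ as a function of $(m,\xi)$.

*Upper bound.* The linear equation $\dot v=-\mu v+Av(t-\tau)$ has the fundamental solution

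$$K(t)=\sum_{0\le n\le t/\tau}\frac{[A(t-n\tau)]^n}{n!}\,e^{-\mu(t-n\tau)}.$$

With $t_0=(J+1)\tau$, comparison gives

$$u(t)\le K(t-t_0)u(t_0)+A\int_{t_0-\tau}^{t_0}K(t-\tau-t')u(t')\,dt'.$$

Each $K$ here has $O(\tau)$ terms. Since $n!\ge(n/e)^n$, the $n$th term at the argument $(n+d)\tau$ is at most $e^{\tau\Gamma(n/\tau,d)}$, where $\Gamma(0,d)=-\mu d$.

The inequality $\Gamma(m,d)\le m\ln(2A/\mu)-\mu d/2$ makes terms with large $d$ negligible. For bounded $d$, we have $n/\tau\to m$, and the accompanying value of $u$ is $e^{-\tau\ell(\xi-d)+o(\tau)}$ by Lemma 4. Hence $\limsup\tau^{-1}\ln u(t)\le\Psi(m,\xi)$. This proves the first half of (B.2).

*Lower bound.* Suppose that $\Gamma(m,d)>\ell_0:=\ell(\xi-d)$ for some $d>0$, and put $\nu=d/m$. By Stirling's formula, we can fix an integer $n$ and numbers $0<A'<A$ and $\mu'>\mu$ such that

$$B:=\frac{(A'n\nu)^n}{n!}\,e^{-\mu'n\nu}>e^{n\ell_0/m}>1 .$$

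Choose $\delta>0$ with $r\delta e^{n\lambda}\le\mu'-\mu$. For $t'\ge J\tau$ and $0\le i\le n$, set

$$v_i(s)=\min\{u(t'),\delta\}\,\frac{(A's)^i}{i!}\,e^{-\mu's},\qquad s\ge0 .$$

Then $rv_i\le\mu'-\mu$, and so $\dot v_i\le-\mu v_i-rv_i^2+A'v_{i-1}$, with $v_{-1}=0$. For large $\tau$ we have $Ax\ge A'$ after time $J\tau$. Induction on $i$ therefore gives $u(t'+i\tau+s)\ge v_i(s)$. In particular,

$$u\big(t'+n(\tau+\nu)\big)\ge B\min\{u(t'),\delta\}.$$

Let $P$ be the largest integer for which $t'=t-Pn(\tau+\nu)\ge J\tau$. Then $Pn/\tau\to m$, the ratio $t'/\tau$ is bounded, and $t'/\tau-W\to\xi-d\pmod1$. Lemma 4 gives $u(t')=e^{-\tau\ell_0+o(\tau)}$, so $B^Pu(t')\to\infty$. Iterating the last inequality yields $u(t)\ge\delta$ for large $\tau$.

Let $u_-$ be the infimum of $\liminf u(t)$ over all sequences with coordinates $(m,\xi)$. We have shown that $u_-\ge\delta$. Times in $[t-\tau-\sqrt\tau,t-\tau]$ have the same coordinates as $t$, so (B.1) gives $u_-\ge\Phi(u_-)$. Hence $u_-\ge u_C$, which completes the proof of (B.2). ∎

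### B3. Repeated cycles and proof of Theorem 2(1)

The recovery is complete before the next crash because

$$D>h\theta(1-\theta).$$

Indeed, if $j=0$, then $D=h\theta$ with $\theta>0$. If $j\ge1$, then $\gamma\ge\kappa$ and $D\ge\kappa(W-j)+\kappa j=h$.

This inequality says that $\kappa m_0>h(m_1-m_0)$. We can therefore fix $0<m_-<m_0$ and $m_+>m_1$ with

$$\kappa m_->h(m_+-m_-).\tag{B.3}$$

Fix $0<\eta<\min(\varepsilon/2,\Lambda-\kappa m_-)$, and put

$$L_0=\kappa m_-\tau^2,\qquad L_\pm=(\Lambda\pm\eta)\tau^2 .$$

Call $S$ a *$\delta$-start* if $|z(S)|\le\sqrt\tau$ and $|u-u_C|\le\delta$ on $[S,S+\tau]$. This property depends only on the path up to time $S$.

**Proposition 1.** *There are $\delta\in(0,h/(2k))$ and $\tau_0$ such that the following hold for $\tau\ge\tau_0$. Let $0$ be a $\delta$-start, let the path be $L_0$-faithful on $[0,m_+\tau^2]$, and define $S'$ as in Lemma 5.*

*(1) We have $S'>m_+\tau^2$, $z>-L_0$ up to $S'$, and $|u-u_C|\le\delta$ on $[m_+\tau^2,S'+\tau]$. In particular, $S'$ is a $\delta$-start if it is finite.*

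*(2) If the path is $L_-$-faithful on $[0,m_+\tau^2]$, then $z$ exceeds $L_-$ in that interval.*

*(3) If the path is $L_+$-faithful on $[0,m_+\tau^2]$, then $z\le L_+-2$ in that interval.*

**Proof.** First consider any sequence of such paths with $\delta\to0$ and $\tau\to\infty$. Lemma 4 gives $z>-L_0$ up to $S'$. By Lemma 5(1), $z$ first exceeds $L_0$ at time $(m_-+o(1))\tau^2$, before $S'$.

After time $J\tau$ we have $u\le u_C$, and hence $\Delta\ge-h$. Whatever the path does above $L_0$, a faithful descent from $L_0$ to $\sqrt\tau$ takes at least $(\kappa m_-/h-o(1))\tau^2$. By (B.3), $S'>m_+\tau^2$.

Parts (2) and (3) now follow from Lemma 5(3), because $\max\zeta=\Lambda$ and $m_*<m_+$. Lemma 5(2) gives $u\ge u_C/2$ on the delay interval beginning at $(m_1+m_+)\tau^2/2$.

Since the sequence was arbitrary, all these conclusions hold for some fixed small $\delta$ and all large $\tau$. It remains to improve the lower bound on $u$. We have $x\ge1-e^{-\sqrt\tau}$ on $[J\tau,S')$, so the bound $u\ge u_C/2$ persists until $S'+\tau$. The iterates $\Phi^i(u_C/2)$ tend to $u_C$. A bounded number of applications of (B.1), with $M=\sqrt\tau$, therefore gives $u\ge u_C-\delta$ on $[m_+\tau^2,S'+\tau]$ for large $\tau$. ∎

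**Proof of Theorem 2(1).** For large $\tau$ and $N$, time $0$ is a $\delta$-start. Put $R_\pm=Ne^{-L_\pm}$. The hypothesis gives $R_\pm\ge N^c$ and $\tau^2\le C\ln N$.

Begin a *round* at time $0$. Call a round that begins at $S$ *spoiled* if the path is not $L_0$-faithful on $[S,S+m_+\tau^2]$, and stop counting rounds if this happens. By Proposition 1(1), an unspoiled round ends either with the victory of the cooperators or at a new $\delta$-start, where the next round begins.

*The winner.* A round is spoiled with probability at most $q_-=2\exp(-cNe^{-L_0}/\tau^2)$. By Lemma 1 and Proposition 1(2), it reaches $z>L_-$ within time $m_+\tau^2$ with probability at least $1/2$. By Lemma 2, it is therefore the last round with probability at least $q_+=\frac12e^{-CR_-}$.

The expected number of rounds is at most $1/q_+$, so some round is spoiled with probability at most $q_-/q_+$. This tends to zero if $\tau_0$ is large, because $L_--L_0$ is a fixed positive multiple of $\tau^2$. Thus cooperators win with high probability.

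*Upper bound on $T$.* After the first $m_+\tau^2$ time units of an unspoiled round, we have $\Delta\le-h/2$. Each jump is then downward with probability at least $\frac12+c$. By comparison with a biased random walk, the expected number of visits to each state in the rest of the round is bounded. That part of the round has expected duration at most $C\sum_X1/\rho(X)=O(\ln N)$.

The unspoiled rounds thus have total expected duration at most $C\ln N/q_+\le e^{C'R_-}$. By Markov's inequality, with high probability

$$T\le e^{2C'R_-}\le\exp\big(Ne^{-(\Lambda-\varepsilon)\tau^2}\big).$$

*Lower bound on $T$.* Suppose that the path is $L_+$-faithful for a time $m_+\tau^2+2L_+/h$ from the beginning of a round. Proposition 1(3) and the subsequent bound $\Delta\le-h/2$ show that the round ends at a new $\delta$-start within this time. By Lemma 1, this fails with probability at most $2e^{-cR_+/\tau^2}$.

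Each completed round lasts at least one time unit, so

$$\mathbb P(T<t)\le2(t+1)e^{-cR_+/\tau^2}.$$

The right-hand side tends to zero for $t=\exp(Ne^{-(\Lambda+\varepsilon)\tau^2})\le\exp(R_+e^{-\eta\tau^2})$. ∎

### B4. Absorption in the first cycle

**Proof of Theorem 3.** Suppose first that $\omega<\infty$. Put $I(t)=\int_0^t\Delta$ and $L=(1-\eta)\ln N$. Choose $\eta\in(0,1)$ so small that each of $\omega H_\pm$ that is less than $1$ is also less than $1-\eta$.

Let $U$ be the first time at which $|z|>L$, and let $U'$ be the first later time at which $|I|\le2\sqrt\tau$. By Lemma 1, with high probability $z=I+O(1)$ up to time $\min(U,\tau^3)$. Applying Lemma 3 at $U$, we find that with high probability

$$z\ge I-\sqrt\tau\ \text{ when }I>2\sqrt\tau,\qquad z\le I+\sqrt\tau\ \text{ when }I<-2\sqrt\tau,\tag{B.4}$$

up to time $\min(U',\tau^3)$. To compute $I$ before this time, we may continue the path afterwards with $z=I$. Then (B.4) holds at all times.

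Take $Z$ from section 3.3 on $[0,s_0+1]$, and extend it linearly with slope $\kappa$. It is positive on $(0,s_0)$ and negative on $(s_0,s_1)$, where $s_1=s_0+1+H_-/\kappa$. We claim that $I(\tau s)/\tau\to Z(s)$ locally uniformly.

On $[0,1]$, the claim follows from (B.1) and the constant history. We continue one delay interval at a time. On the part already treated, (B.4) shows that $x(\tau s)\to1$ for $0<s<s_0$, and that $x(\tau s)$ is exponentially small in $\tau$ for $s_0<s<s_1$. Both statements are locally uniform. By (B.1), $u(\tau(s+1))$ tends to $w_{\lfloor s\rfloor+1}$ in the first case, away from integer $s$, and is exponentially small in the second.

Since $s_1-s_0>1$, the resource is exponentially small on a whole delay interval. It subsequently grows by a factor of at most $e^\lambda$ per interval. This proves the claim, and also shows that $\Delta\to\kappa$ uniformly on $[(s_0+2)\tau,c\tau^2]$ for some $c>0$ depending on the history.

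The exit at time $U$ therefore occurs as follows.

- If $\omega H_+>1$, it occurs during the first ascent of $Z$.
- If $\omega H_+<1<\omega H_-$, it occurs during the descent to $-H_-$.
- If $\omega\max(H_+,H_-)<1$, it occurs during the final ascent. Here we use $\tau^2/\ln N\to\infty$.

In each case, $|I|$ goes on to exceed $(1+\eta')\ln N$ for some $\eta'>0$, at a time $O(\ln N)$ that precedes $U'$. By (B.4), $|z|>\ln N$ at that time, and $z$ has the sign of $I$. The process has thus been absorbed on the asserted side.

If $\omega=\infty$, note that the process on $[0,\tau]$ does not depend on the value of $\tau$. Apply the argument above with the shorter delay $\omega'\ln N$, where $\omega'|Z(1)|>1$. Absorption occurs before that delay has elapsed, on the side given by the sign of $\kappa-kw_0$, as asserted. ∎

**Proof of Theorem 2(2) and (3).** It suffices to treat subsequences along which $\tau/\ln N$ and $\tau^2/\ln N$ converge in $[0,\infty]$. If $\tau^2/\ln N\to\infty$, apply Theorem 3 with $w_0=u_C$, for which $H_+=0$ and $H_-=h$. This covers part (3).

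In the remaining case of part (2), $\ln N$ is of order $\tau^2$. Take $L=\frac12\ln N$. With high probability, (B.4) holds as before, Lemmas 4 and 5 apply, and $U/\tau\to\infty$.

By Lemma 4, $I(J\tau)=(\kappa+o(1))\tau$. Up to time $S'$, Lemma 5 shows that $I$ increases on $[J\tau,m_0\tau^2/2]$ and is at least $c\tau^2$ on $[m_0\tau^2/2,m_*\tau^2]$. By (B.4), neither $U'$ nor $S'$ can occur before $m_*\tau^2$. Consequently,

$$z(m_*\tau^2)\ge(\Lambda-o(1))\tau^2>\ln N .$$

Cooperators have therefore won by time $m_*\tau^2=O(\ln N)$. ∎

## References

[1] Ostrom E 1990 *Governing the Commons* (Cambridge: Cambridge University Press)

[2] Weitz J S, Eksin C, Paarporn K, Brown S P and Ratcliff W C 2016 *Proc. Natl Acad. Sci. USA* **113** E7518

[3] Chen X and Szolnoki A 2018 *PLOS Comput. Biol.* **14** e1006347

[4] Tilman A R, Plotkin J B and Akçay E 2020 *Nat. Commun.* **11** 915

[5] Yan F, Chen X, Qiu Z and Szolnoki A 2021 Cooperator driven oscillation in a time-delayed feedback-evolving game *New J. Phys.* **23** 053017 (arXiv:2103.16813)

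[6] Nowak M A, Sasaki A, Taylor C and Fudenberg D 2004 *Nature* **428** 646

[7] Antal T and Scheuring I 2006 *Bull. Math. Biol.* **68** 1923

[8] Berr M, Reichenbach T, Schottenloher M and Frey E 2009 *Phys. Rev. Lett.* **102** 048102

[9] Gottesman O and Meerson B 2012 *Phys. Rev. E* **85** 021140

[10] Smith N R and Meerson B 2016 *Phys. Rev. E* **93** 032109

[11] Miękisz J and Wesołowski S 2011 *Dyn. Games Appl.* **1** 440

[12] Stochastic fluctuations in an eco-evolutionary game dynamics with environmental feedbacks 2025 arXiv:2511.23209

[13] Traulsen A, Claussen J C and Hauert C 2005 *Phys. Rev. Lett.* **95** 238701

[14] Fowler A C 1982 *IMA J. Appl. Math.* **28** 41

[15] Giacomelli G and Politi A 1996 *Phys. Rev. Lett.* **76** 2686

[16] Freidlin M 1985 *Ann. Probab.* **13** 639

[17] Barles G and Perthame B 1987 *RAIRO Modél. Math. Anal. Numér.* **21** 557
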